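# SUPERHEDGING WITH TRADED OPTIONS UNDER VANISHING SPREADS VIA FINITELY ADDITIVE MARTINGALE MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only stocks are traded, an arbitrarily small bid–ask spread is known to replace the Black–Scholes price of a European claim by the cost of a buy-and-hold hedge. We determine what happens when options can also be traded, themselves with a spread. First, for any continuous nonnegative price process and any bounded claim, with spread rates bounded away from zero, the superhedging price tends to a maximum over *finitely additive* martingale measures as the spreads are scaled down. We then evaluate this maximum for bounded path-dependent claims that are continuous functionals of the price graph, when the stocks have conditional full support and option prices are continuous functions of time and the stocks. If the option prices are smooth and come from a nondegenerate diffusion with bounded volatilities, the frictionless price is recovered for all such claims when the option gammas span the symmetric matrices everywhere, and only when they do so on a dense set. In the Black–Scholes model with $n$ stocks, the least number of options that achieves this is $n(n+1)/2$. For one Black–Scholes stock, one convex option satisfying growth conditions, constant spreads of order $\lambda$ and a smooth European claim, we find the exact $\sqrt\lambda$ term of the price.

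**Keywords:** superhedging, transaction costs, finitely additive measures, face-lifting, gamma hedging, uncertain volatility

**AMS Classification:** 91G20, 60G44, 90C15, 49N15

## 1. Introduction

King and Korf [13] cast the problem of the writer of a contingent claim as a stochastic program in $L^\infty$. They showed that in discrete time the writer's price is attained by a martingale measure, provided that the measure may be finitely additive. They proposed three directions for further work: markets with spreads, continuous time with finitely many freely chosen trading dates, and the interpretation of the singular part of the pricing measure. Finitely additive martingale measures have since been studied mainly in connection with absence of arbitrage, cf. [4, 12]. We shall see that the three directions lead to a single question: what is the writer's price when spreads are positive but very small?

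The known answers are negative ones. Soner, Shreve and Cvitanić [17] and Levental and Skorohod [15] proved that under any proportional cost the cheapest way to cover a call in the Black–Scholes model is to buy the stock. Guasoni, Rásonyi and Schachermayer [9] showed that, for any continuous price process with conditional full support, the price of a European claim tends to the concave envelope of its payoff as costs vanish. This is the *face-lifting theorem*. Bouchard and Touzi [6] and Blum [5] treated several stocks. Dolinsky and Soner [7] treated path-dependent claims and options that are bought at time zero and held. Other limits arise when costs are sent to zero together with the time step of a discrete model, as in Kusuoka [14] and Bank, Dolinsky and Perkkiö [3].

In the face-lifting theorems, the dynamically traded prices are free to move in every direction. This fails as soon as an option is traded together with its underlying, because the two prices then lie on a moving curve. There are indications that such trading matters. Armstrong and Ionescu [1] justify gamma hedging path by path in a market without costs. Hou and Obłój [10] allow dynamically traded options in a pathwise duality, also without costs. Goodman and Ostrov [8] find by asymptotic analysis that an option reduces the utility lost to costs. To our knowledge, the zero-spread limit of the superhedging price has not been determined in such markets.

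The goal of this paper is to determine it. The answer is, roughly, that a small spread erases what the model says about volatility, except for what is recorded in the time decay of the traded options. With no options one obtains the concave envelope. With enough options one obtains the Black–Scholes price, although every trade is costly and the claim must be covered almost surely. In between lie uncertain volatility prices in the sense of [2], with an uncertainty set dictated by the market.

Section 2 states the writer's problems. Section 3 shows, for arbitrary continuous prices and spread rates bounded away from zero, that the zero-spread limit is the price with finitely many trades proposed in [13]. It is therefore attained by a finitely additive martingale measure.

Section 4 turns to stocks with conditional full support and options priced by continuous functions of time and the stocks. It relates finitely additive martingale measures to ordinary martingales on the surface of possible prices. Section 5 deduces the face-lifting theorem with traded options, and the count of $n(n+1)/2$ options needed to restore the Black–Scholes price.

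Section 6 treats one Black–Scholes stock and one convex option with price $\psi$, traded with constant half-spreads $\lambda c^1$ and $\lambda c^2$. For a smooth European claim with Black–Scholes value $v$, and under growth conditions on $\psi$, the writer's price is

$$v(0,X_0)+\sqrt\lambda\;E^0\!\int_0^T\sigma^2X_t^2\,\Big|\partial_x\frac{v_{xx}}{\psi_{xx}}\Big|\sqrt{(c^2+c^1\psi_x)\,\psi_{xx}}\;dt+o(\sqrt\lambda),$$

where $E^0$ is the Black–Scholes expectation. This may be compared with the order $\lambda^{2/3}$ found by Whalley and Wilmott [20] for utility-based prices, where losses are permitted.

## 2. The Writer's Problems

Let $(\Xi,\mathcal F,(\mathcal F_t)_{0\le t\le T},P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial and $\mathcal F_T=\mathcal F$. There is a cash account with price one. There are $J$ further assets, whose discounted prices form a continuous adapted process $Z$ in $\mathbb R^J_+$.

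Asset $j$ is bought at $Z^j_t+\lambda c^j_t$ and sold at $Z^j_t-\lambda c^j_t$. Here $\lambda>0$, and the *spread rates* are $c_t=c(t,Z_t)$ for a continuous function $c:[0,T]\times\mathbb R^J_+\to\mathbb R^J_+$. Constant rates give a cost per share, and $c^j=z^j$ gives a cost proportional to value.

A *trading strategy* is an adapted, right-continuous process $\theta$ of finite variation in $\mathbb R^J$, with $\theta_{0-}=0$. Its gain before costs, and its gain after costs and liquidation, are

$$G_t=\theta_t\cdot Z_t-\int_{[0,t]}Z\cdot d\theta,\qquad L_t=G_t-\lambda\sum_j\Big(\int_{[0,t]}c^j\,|d\theta^j|+c^j_t|\theta^j_t|\Big).$$

The strategy is *admissible* if $L$ is bounded below by a constant. For a claim $F\in L^\infty$ paid in cash at time $T$, the *writer's pricing problem with spreads* is

$$\text{Minimize } V\quad\text{subject to}\quad V+L_T\ge F\ \ P\text{-a.s.},\quad\theta\text{ admissible}.\tag{$\mathcal P_\lambda$}$$

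Its optimal value $\pi_\lambda(F)$ is nondecreasing in $\lambda$. We write $\pi_{0+}(F)$ for its limit as $\lambda\searrow0$.

A strategy is *simple* if it is a finite sum of terms $\vartheta\mathbf 1_{[\tau,\tau')}$. Here $\tau\le\tau'\le T$ are stopping times, $\vartheta$ is bounded and $\mathcal F_\tau$-measurable, and $Z$ is bounded by a constant on $[0,\tau']$. The continuous time version of the problem in [13] is

$$\text{Minimize } V\quad\text{subject to}\quad V+G_T\ge F\ \ P\text{-a.s.},\quad\theta\text{ simple}.\tag{$\mathcal P_s$}$$

Its optimal value is denoted $\pi_s(F)$. It may exceed the classical frictionless price, for which general stochastic integrals are allowed.

## 3. Duality and the Zero-Spread Limit

A *finitely additive martingale measure* is a positive functional $Q\in(L^\infty)^*$, written $E_Q$, such that $E_Q1=1$ and $E_QG_T=0$ for every simple strategy. Let $\mathcal Q$ be the set of these. The problem dual to $\mathcal P_s$ is

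$$\text{Maximize } E_QF\quad\text{subject to}\quad Q\in\mathcal Q.\tag{$\mathcal D$}$$

Throughout, a maximum over the empty set is $-\infty$. The first result is the attainment theorem of [13] in the present setting.

**Proposition 3.1.** *For every $F\in L^\infty$, $\pi_s(F)=\max_{Q\in\mathcal Q}E_QF$.*

**Proof.** The gains of simple strategies form a subspace of $L^\infty$. If $\pi_s(0)<0$, then scaling gives $\pi_s\equiv-\infty$, and $\mathcal Q$ is empty. Otherwise $\pi_s$ is finite, sublinear and monotone, and $\pi_s(F+V+G_T)=\pi_s(F)+V$ for constants $V$ and simple gains $G_T$. The linear functionals below $\pi_s$ are then exactly the members of $\mathcal Q$, and the Hahn–Banach theorem applies. □

**Theorem 3.2.** *Always $\pi_{0+}\le\pi_s$. If all spread rates are bounded below by a constant $c_0>0$, then*

$$\pi_{0+}(F)=\pi_s(F)=\max_{Q\in\mathcal Q}E_QF\qquad\text{for every }F\in L^\infty.$$

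**Proof.** A simple strategy is admissible, and $G_T-L_T$ is at most a constant times $\lambda$. This gives the first assertion.

For the second, let $Q\in\mathcal Q$ and let $(V,\theta)$ be feasible for $\mathcal P_\lambda$. We must show that $E_QF\le V$. Choose $B>\|F\|_\infty$ with $V+L\ge-B$, and put $H=2B/(\lambda c_0)$. For $R>|Z_0|_1$, let $\rho$ be the first time at which $\sum_j\int_{[0,t]}|d\theta^j|\ge H$, or $|Z_t|_1=R$, or $t=T$.

In the first case $V+G_\rho\ge-B+\lambda c_0H=B$. Hence $V+G_\rho\ge F$ outside the event $A=\{|Z_\rho|_1=R\}$. Moreover $V+G\ge-B$ at all times.

Let $\tau_0=0$, and let $\tau_{k+1}$ be the first time after $\tau_k$ at which $Z$ has moved by $\delta$, capped at $\rho$. Consider the strategy that holds $\theta_{\tau_k}\mathbf 1_{\{\tau_k<\rho\}}$ on $[\tau_k,\tau_{k+1})$ for $k<K$. It is simple. Since

$$G_{\tau_{k+1}}-G_{\tau_k}=\theta_{\tau_k}\cdot(Z_{\tau_{k+1}}-Z_{\tau_k})+\int_{(\tau_k,\tau_{k+1})}(Z_{\tau_{k+1}}-Z)\cdot d\theta,$$

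its gain differs from $G_{\tau_K}$ by at most $2\delta H$. Therefore

$$E_QF\le V+2\delta H+2B\,Q(A)+2B\,Q(\tau_K<\rho).$$

From $E_Q|Z_\rho|_1=|Z_0|_1$ we get $Q(A)\le|Z_0|_1/R$. Also

$$K\delta^2\,Q(\tau_K<\rho)\le E_Q\sum_{k<K}|Z_{\tau_{k+1}}-Z_{\tau_k}|^2=E_Q|Z_{\tau_K}|^2-|Z_0|^2\le R^2.$$

Let $K\to\infty$, then $\delta\to0$ and $R\to\infty$. □

## 4. Martingale Curves

From now on the assets are $n$ stocks and $m\ge0$ options. Put $D=(0,\infty)^n$. The standing assumptions are as follows.

**(A1)** The stock price $X$ takes values in $D$, and $Z_t=\varphi(t,X_t)$. Here $\varphi(t,x)=(x,\psi(t,x))$, and $\psi:[0,T]\times\bar D\to\mathbb R^m_+$ is continuous.

**(A2)** For all $s<t$ and all open balls $O'\subset O\subset D$,

$$P\big(X_u\in O\text{ for all }u\in[s,t],\ X_t\in O'\,\big|\,\mathcal F_s\big)>0\quad\text{a.s. on }\{X_s\in O\}.$$

**(A3)** The rates $c^j(t,\varphi(t,x))$, written $c^j(t,x)$, are positive on $[0,T]\times D$ for the stocks and on $[0,T]\times\bar D$ for the options.

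Assumption (A2) follows from conditional full support. It holds for nondegenerate Black–Scholes models and for geometric fractional Brownian motion [9]. Assumption (A3) allows the cost of trading a stock to be proportional to its value.

A finitely additive measure can concentrate on paths that move arbitrarily fast. To describe it, we let calendar time be one coordinate of a parametrized curve.

**Definition 4.1.** *A curve is a continuous map $\gamma=(\Theta,Y):[0,\infty]\to[0,T]\times\bar D$ with $\Theta$ nondecreasing, $\gamma_0=(0,X_0)$ and $\Theta_\infty=T$. A regular payoff is a bounded function $f$ on curves that is continuous in the uniform norm and satisfies $f(\gamma\circ\iota)=f(\gamma)$ for every continuous nondecreasing surjection $\iota$ of $[0,\infty]$.*

A continuous path $x$ on $[0,T]$ starting at $X_0$ has *graphs* $(\Theta,x\circ\Theta)$. A regular payoff takes the same value on all of them, and we denote this value by $f(x)$. Bounded continuous functions of $Y_\infty$, of the maxima and minima of the $Y^i$, and of integrals $\int\Theta^kY\,d\Theta$ are regular. This covers bounded continuous European, lookback and Asian claims.

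**Definition 4.2.** *A martingale curve is a random curve $\gamma$, on any probability space, such that $(\varphi(\gamma_s))_{s\ge0}$ is a local martingale in the filtration of $\gamma$. The set of their laws is denoted $\mathcal M$.*

The set $\mathcal M$ depends only on $X_0$ and $\psi$. Its members are countably additive, and no absolute continuity with respect to $P$ is required.

**Lemma 4.3.** *For each $Q\in\mathcal Q$ there is $\mu\in\mathcal M$ with $E_Qf(X)=E_\mu f$ for every regular payoff $f$.*

**Proof.** Fix $\delta\in(0,1)$. Let $\tau_0=0$ and

$$\tau_{k+1}=\inf\{t>\tau_k:\ t-\tau_k+|X_t-X_{\tau_k}|^2=\delta^2\}\wedge T.$$

Put $(t_k,x_k,e_k)=(\tau_k,X_{\tau_k},\mathbf 1_{\{\tau_k<T\}})$. This sequence lies in the set $S$ of sequences in $[0,T]\times\bar D\times\{0,1\}$ that start at $(0,X_0,1)$ and satisfy the following conditions:

- $t_{k+1}\ge t_k$;
- $t_{k+1}-t_k+|x_{k+1}-x_k|^2\le\delta^2$, with equality if $e_{k+1}=1$;
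- if $e_k=0$, then $t_k=T$ and the sequence is constant from index $k$ on.

These conditions are closed and imply $|x_k-X_0|\le k\delta$, so $S$ is compact and metrizable. By the Riesz theorem, $Q$ agrees on continuous functions of the sequence with a countably additive probability $\mu_\delta$ on $S$.

The process $Z$ is bounded on $[0,\tau_{k+1}]$. Holding a continuous function of the entries $0,\dots,k$ during $[\tau_k,\tau_{k+1})$ is therefore a simple strategy. It follows that $\varphi(t_k,x_k)$ is a $\mu_\delta$-martingale.

Let $K$ be the first index with $e_K=0$. The nonnegative martingale $|x_k|_1$ reaches a level $R>|X_0|_1$ with probability at most $|X_0|_1/R$. Until it does, the expected sum of the $|x_{k+1}-x_k|^2$ is at most $(R+1)^2$. Thus

$$\mu_\delta\big((K-1)\delta^2>s\big)\le\frac{|X_0|_1}R+\frac{T+(R+1)^2}s.\tag{1}$$

In particular $K$ is finite $\mu_\delta$-a.s.

Let $\gamma^\delta$ be the polygon that passes through $(t_k,x_k)$ at parameter $k\delta^2$. Its first coordinate is 1-Lipschitz. By Burkholder's inequality its second satisfies $E|Y_s-Y_{s'}|^4\le C|s-s'|^2$, with $C$ independent of $\delta$. The polygon is constant after $K\delta^2$, and these parameters are tight by (1). Hence the laws of $\gamma^\delta$ are tight in the space of curves. Let $\mu$ be a limit along a sequence $\delta\to0$.

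Realize this convergence almost surely. For all but countably many $R$, stopping when $|Y|_1$ first reaches $R$ is an operation continuous at $\mu$-almost every curve. The correspondingly stopped martingales $\varphi(t_k,x_k)$ are uniformly bounded, so their limit is a martingale in the filtration of the limit curve. Thus $\mu\in\mathcal M$.

For a regular $f$, put $f_l(\gamma)=\sup_{\gamma'}\{f(\gamma')-l\|\gamma-\gamma'\|\}$. These functions are bounded and $l$-Lipschitz, and they decrease to $f$. Some graph of $X$ lies within $2\delta$ of $\gamma^\delta$, so $f(X)\le f_l(\gamma^\delta)+2l\delta$.

The function $f_l(\gamma^\delta)\mathbf 1_{\{e_k=0\}}$ is continuous on $S$, and $Q(e_k=1)=\mu_\delta(e_k=1)\to0$ as $k\to\infty$. Therefore

$$E_Qf(X)\le E_{\mu_\delta}f_l(\gamma^\delta)+2l\delta.$$

Let $\delta\to0$ and then $l\to\infty$ to get $E_Qf(X)\le E_\mu f$. The same holds for $-f$. □

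The next lemma goes in the opposite direction. It rests on the principle of Jouini and Kallal [11] that a martingale inside the spread bounds the price from below. Steering the stock along a tree by conditioning is an idea taken from [7, 9].

**Lemma 4.4.** *On some filtered probability space, let $\gamma=(\Theta,Y)$ be an adapted random curve with $Y_s\in D$ for all $s\in[0,\infty]$. Let $\rho$ be a stopping time and $N$ a continuous local martingale in $\mathbb R^J$. Suppose that, for some $\lambda'<\lambda$,*

$$|N^j_s-\varphi^j(\gamma_s)|\le\lambda'c^j(\gamma_s)\qquad\text{for all }j\text{ and all finite }s\le\rho.$$

*Let $f$ be regular, and let $(V,\theta)$ be feasible for $\mathcal P_\lambda$ with $F=f(X)$. If $V+L\ge-B$ and $B\ge\sup|f|$, then*

$$V\ge Ef(\gamma)-2B\,\mathrm{Prob}(\rho<\infty).$$

**Proof.** Each path of $Y$ has compact range in $D$. At an arbitrarily small increase of $\mathrm{Prob}(\rho<\infty)$, we may therefore assume that $Y$ stays in a fixed compact subset of $D$ up to $\rho$. Then $N$ stopped at $\rho$ is a bounded martingale.

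*A finite tree.* Let $s_0=0$, and let $s_{k+1}$ be the first parameter after $s_k$ at which $\gamma$ has moved by $\delta$, capped at $\rho$. The value $\infty$ is allowed. Choose $K$ with $\mathrm{Prob}(s_K<\rho)\le\delta$.

For $k\le K$, round $\gamma_{s_k}$ to a point $(t_k,x_k)$ within distance $\delta$, using finitely many values. We require that

- $(t_0,x_0)=(0,X_0)$;
- $t_0<\dots<t_K\le T$;
- $t_K=T$ whenever $s_K=\infty$.

To arrange this, round $\Theta_{s_k}$ down to a fine grid containing $0$ and $T$, and take a convex combination with $kT/K$ that gives the latter a small weight.

Call $\nu_k=((t_i,x_i))_{i\le k}$ the node at level $k$. Then $M_k=E[N_{s_k}\mid\nu_k]$ is a martingale on a finite tree.

*Steering the stock.* For a given branch, and $1\le k\le K$, define the events

$$A_k=\{|X_t-x_k|<5\delta\text{ for }t\in[t_{k-1},t_k],\ \ |X_{t_k}-x_k|<\delta\},$$

and put $A_0=\Xi$. Since $|x_k-x_{k-1}|\le3\delta$, assumption (A2) gives $P(A_k\mid\mathcal F_{t_{k-1}})>0$ a.s. on $A_{k-1}$, once $\delta$ is small.

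Define a joint law $\bar Q$ as follows. First draw $\gamma$. Then draw a point of $\Xi$ with the $P$-density

$$\prod_{k=1}^K\frac{\mathbf 1_{A_k}}{P(A_k\mid\mathcal F_{t_{k-1}})}$$

belonging to its branch. Statements that hold $P$-a.s. also hold $\bar Q$-a.s. The restriction of the conditional law to $\mathcal F_{t_k}$ depends only on $\nu_k$. Hence $M$ remains a martingale when $\mathcal F_{t_k}$ is added to the information at level $k$.

*The estimate.* For $t\in[t_{k-1},t_k]$, the point $(t,X_t)$ is within $9\delta$ of every value of $\gamma_{s_k}$ compatible with $\nu_k$. On compact subsets of $[0,T]\times D$, the functions $\varphi$ and $c$ are uniformly continuous and $c$ is bounded away from zero. For small $\delta$ it follows that

$$|M^j_k-Z^j_t|\le\lambda c^j_t\qquad\text{for }t\in[t_{k-1},t_k],$$

and likewise for $k=0$ and $t=0$. So every trade in that interval is made at a price no better than $M_k$. Consequently

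$$L_{t_k}\le\theta_{t_k}\cdot M_k-\theta_0\cdot M_0-\sum_{i=1}^kM_i\cdot(\theta_{t_i}-\theta_{t_{i-1}})=\sum_{i=1}^k\theta_{t_{i-1}}\cdot(M_i-M_{i-1}).$$

The right side is a martingale transform that is bounded below, so it has mean zero. Thus $V\ge E_{\bar Q}(V+L_{t_K})$.

On $\{s_K=\infty\}$ we have $V+L_{t_K}\ge f(X)$. On this event some graph of $X$ lies within $11\delta$ of $\gamma$. Indeed, map each bounded interval $[s_{k-1},s_k]$ onto $[t_{k-1},t_k]$, and the unbounded one onto the rest of $[0,T]$. Off this event, $V+L_{t_K}\ge-B$. Hence

$$V\ge E\inf\{f(\gamma'):\|\gamma'-\gamma\|<12\delta\}-2B\big(\mathrm{Prob}(\rho<\infty)+\delta\big).$$

Let $\delta\to0$. □

## 5. The Face-Lifting Theorem with Traded Options

**Theorem 5.1.** *Assume* (A1)–(A3). *For every regular payoff $f$,*

$$\pi_{0+}(f(X))=\max_{Q\in\mathcal Q}E_Qf(X)=\max_{\mu\in\mathcal M}E_\mu f.$$

*Moreover, the functionals $f\mapsto E_Qf(X)$ with $Q\in\mathcal Q$ are exactly the functionals $f\mapsto E_\mu f$ with $\mu\in\mathcal M$.*

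**Proof.** Let $\gamma=(\Theta,Y)$ be a martingale curve. Let $(V,\theta)$ be feasible for $\mathcal P_\lambda$, with $B$ as in Lemma 4.4. Let $\rho$ be the first parameter at which $|Y|_1$ reaches a large level $R$. For $\eta\in(0,1)$ put

$$Y^\eta=(1-\eta)Y+\eta X_0,\qquad\gamma^\eta=(\Theta,Y^\eta),\qquad N=(Y^\eta,\psi(\gamma)).$$

Then $Y^\eta$ stays in $D$ and $N$ is a local martingale. The stock coordinates of $N$ and $\varphi(\gamma^\eta)$ agree. Up to $\rho$, the difference between their option coordinates tends to zero uniformly as $\eta\to0$, while the option spread rates stay bounded below by (A3).

For small $\eta$, Lemma 4.4 therefore gives $V\ge Ef(\gamma^\eta)-2B|X_0|_1/R$. Let $\eta\to0$ and then $R\to\infty$. Together with Proposition 3.1 and the first part of Theorem 3.2, this yields

$$\sup_{\mathcal M}E_\mu f\le\pi_{0+}(f(X))\le\pi_s(f(X))=\max_{\mathcal Q}E_Qf(X).$$

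By Lemma 4.3 all terms are equal and the supremum is attained.

Lemma 4.3 is also one half of the last assertion. For the other half, fix $\mu\in\mathcal M$. We have $E_\mu f\le\pi_s(f(X))$ for all regular $f$. Hence $f(X)\mapsto E_\mu f$ is a well-defined linear functional on a subspace of $L^\infty$, dominated by $\pi_s$. Any Hahn–Banach extension dominated by $\pi_s$ belongs to $\mathcal Q$. □

When $m=0$, the only restriction on $Y$ is that it be a nonnegative continuous local martingale. For European payoffs this gives the concave envelope of [5, 9].

To see what the options add, suppose that $\psi\in C^{1,2}([0,T]\times D)$. Write $\nabla^2\psi^j$ for the Hessian in $x$, which is the *gamma* of option $j$. Define

$$\mathcal A(t,x)=\Big\{a\text{ symmetric and positive semidefinite}:\ \psi^j_t+\tfrac12\operatorname{tr}(a\nabla^2\psi^j)=0,\ j=1,\dots,m\Big\}.$$

**Theorem 5.2.** *Assume* (A1)–(A3) *and $\psi\in C^{1,2}([0,T]\times D)$. Suppose that each $\mathcal A(t,x)$ is nonempty and that its members satisfy $a^{ii}\le C(x^i)^2$, with a fixed constant $C$. Then, for every regular $f$,*

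$$\pi_{0+}(f(X))=\max Ef(X').$$

*The maximum is over all continuous $D$-valued martingales $X'$ on $[0,T]$ with $X'_0=X_0$ and $d\langle X'\rangle_t=a_t\,dt$, where $a_t\in\mathcal A(t,X'_t)$.*

**Proof.** By Itô's formula, the graph of such an $X'$ is a martingale curve.

Conversely, let $(\Theta,Y)$ be a martingale curve. Let $\alpha$ and $q$ be the densities of $d\Theta$ and $d\langle Y\rangle$ with respect to $d\Theta+d\operatorname{tr}\langle Y\rangle$. While $Y$ is in $D$, Itô's formula gives, almost everywhere for this measure,

$$\alpha\psi^j_t+\tfrac12\operatorname{tr}(q\nabla^2\psi^j)=0,\qquad j=1,\dots,m.$$

If $\alpha=0$, then $q\ne0$, and adding positive multiples of $q$ to a member of $\mathcal A$ would keep it in $\mathcal A$. This contradicts boundedness. Hence $\alpha>0$ and $q/\alpha\in\mathcal A(\Theta,Y)$.

It follows that $\langle\log Y^i\rangle\le CT$. So $Y$ never reaches the boundary of $D$, and it is a square integrable martingale. It is also constant on every interval where $\Theta$ is constant. Changing time by the inverse of $\Theta$, cf. [16, Section V.1], gives a martingale $X'$ of the stated kind with $Y=X'\circ\Theta$. Now apply Theorem 5.1. □

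Suppose next that the options are priced by a diffusion model. Precisely, let $a_0(t,x)$ be continuous and positive definite on $[0,T]\times D$, with $a_0^{ii}\le C(x^i)^2$, and assume

$$\psi\in C^{1,2}([0,T]\times D),\qquad a_0(t,x)\in\mathcal A(t,x)\ \text{ for all }(t,x).\tag{2}$$

We use the following facts from [19], applied in logarithmic coordinates. For any such $a_0$, the driftless diffusion $X^0$ with covariance $a_0$ started at $X_0$ exists and is unique in law. It visits each nonempty open subset of $(0,T)\times D$ with positive probability. The *frictionless price* of $f$ is $Ef(X^0)$. The law of $X$ under $P$ need not be equivalent to that of $X^0$.

**Theorem 5.3.** *Assume* (A1)–(A3) *and* (2).

(a) *If the gammas $\nabla^2\psi^1,\dots,\nabla^2\psi^m$ span the symmetric $n\times n$ matrices at every point of $[0,T]\times D$, then $\pi_{0+}(f(X))=Ef(X^0)$ for every regular $f$.*

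(b) *If $\pi_{0+}(f(X))=Ef(X^0)$ for every regular $f$, then the gammas span the symmetric matrices on a dense open set. In particular $m\ge n(n+1)/2$.*

**Proof.** In case (a), $\mathcal A(t,x)=\{a_0(t,x)\}$. Theorem 5.2 and uniqueness in law give the result.

For (b), note that the set where the gammas span is open. Suppose its complement contains an open set. On some ball in that set, the dimension of the span is constant. There the orthogonal projection onto the complement of the span is continuous and nonzero.

Applying this projection to a suitable fixed matrix, and multiplying by a small cutoff function, gives a continuous symmetric field $b\not\equiv0$ with compact support such that

$$\operatorname{tr}(b\nabla^2\psi^j)=0\ \text{ for all }j,\qquad a_0+b\text{ is positive definite}.$$

Let $X^1$ be the driftless diffusion with covariance $a_0+b$. Its graph is a martingale curve. Its law differs from that of $X^0$, since the two quadratic variations differ on paths that visit $\{b\ne0\}$.

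The integrals $\int_0^Tt^kx_t\,dt$ determine a continuous path $x$, so regular payoffs separate laws. Hence $Ef(X^1)>Ef(X^0)$ for some regular $f$. By Theorem 5.1, $\pi_{0+}(f(X))>Ef(X^0)$, a contradiction. □

**Corollary 5.4.** *Assume* (A1)–(A3). *Let the options be European options maturing after $T$, priced in a Black–Scholes model with a positive definite covariance matrix $\Sigma$.*

(a) *If the options are one call on each stock, then $\pi_{0+}(f(X))$ is the largest expectation of the regular payoff $f$ over martingales with the model volatilities and arbitrary adapted correlations.*

(b) *If one exchange option is added for each pair of stocks, then $\pi_{0+}$ is the Black–Scholes price for every regular payoff. No family of fewer than these $n(n+1)/2$ options has this property.*

**Proof.** The gamma of a call on stock $i$ is a positive multiple of $e_ie_i^\top$. So in (a) the equations defining $\mathcal A$ read $a^{ii}=\Sigma^{ii}(x^i)^2$, and Theorem 5.2 applies.

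The gamma of the option paying $(x^i-x^j)^+$ is a positive multiple of $(x^je_i-x^ie_j)(x^je_i-x^ie_j)^\top$. Together with the gammas of the calls, these span the symmetric matrices. So (b) follows from Theorem 5.3. □

## 6. The Cost of a Small Spread

We now take $n=m=1$, with constant positive spread rates $c^1$ for the stock and $c^2$ for the option. Put $a(x)=\sigma^2x^2$ with $\sigma>0$. Let $E^0$ denote expectation for the driftless Black–Scholes model started at $X_0$.

The option price $\psi$ is assumed smooth on $[0,T]\times D$, with

$$\psi_t+\tfrac12a\psi_{xx}=0,\qquad\psi_x\ge0.$$

Its partial derivatives of order at most four are assumed to grow at most like a power of $x+1/x$. We also require, for some $\Gamma_0>0$,

$$\Gamma:=\psi_{xx}\ge\Gamma_0\exp\Big(-\frac{\beta(\log x)^2}{\sigma^2T}\Big).\tag{3}$$

Here $\beta>0$ is an absolute constant that is fixed in the proof. These conditions hold for the contract paying any power of the stock greater than one. They also hold for a call with maturity at least $(1+1/\beta)T$.

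The claim is $g(X_T)$. We assume that $g$ is bounded and continuous on $[0,\infty)$, and that $y\mapsto g(e^y)$ has bounded derivatives of all orders. Let $v(t,x)$ be its Black–Scholes value, and put

$$h=\frac{v_{xx}}\Gamma,\qquad\kappa=c^2+c^1\psi_x,\qquad I=E^0\int_0^T\big(a\,|h_x|\sqrt{\kappa\Gamma}\big)(t,X_t)\,dt.$$

Thus $h$ is the number of options in the gamma hedge, and $\lambda\kappa$ is the cost of trading one option together with its delta hedge.

**Theorem 6.1.** *There is an absolute constant $\beta>0$ such that, under* (A1), (A2) *and the assumptions of this section, $I$ is finite and*

$$\pi_\lambda(g(X_T))=v(0,X_0)+I\sqrt\lambda+o(\sqrt\lambda)\qquad\text{as }\lambda\searrow0.$$

The proof uses a corrector in a fast variable, as in [20]. The upper bound comes from a function that is locally concave on a thin strip around the price curve, a device familiar from the theory of Bellman functions [18]. Below, a *cutoff* is a smooth function from $[0,T]\times D$ to $[0,1]$ with compact support. We fix $\varepsilon\in(0,1)$. Constants implied by $O(\cdot)$ may depend on $\varepsilon$, on the cutoffs and on the data, but not on $\lambda$ or on the point.

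**Proof of the upper bound.**

*Step 1: a weight.* Put

$$\Lambda(t,x)=\exp\Big(\frac{(\log x)^2}{4\sigma^2(T+t)}+\Big(1+\frac{\sigma^2}8+\frac1{4T}\Big)(T-t)\Big).$$

Differentiation gives $\Lambda_t+\frac12a\Lambda_{xx}\le-\Lambda$.

Call a quantity *moderate* if it is $O(\Lambda^{C\beta})$ for an absolute constant $C$. Every power of $x+1/x$ is $O(\Lambda^\beta)$, and $1/\Gamma=O(\Lambda^{8\beta})$ by (3). Hence the derivatives of $v$ and $\psi$ up to order four are moderate. So are those of $\Lambda$ divided by $\Lambda$, and so is $1/\kappa$. Only a fixed finite list of products of such quantities and their square roots occurs below. We let $C$ be large enough for the whole list, and fix $\beta$ so that $C\beta\le1/8$.

*Step 2: the corrector.* Put $k_1=\varepsilon\Lambda/(a\sqrt{\kappa\Gamma})$. Since $h_x$ is moderate, the set $\{|h_x|\ge k_1/2\}$ is compact. Choose a cutoff $\zeta$ that equals one on this set and is supported in $\{h_x\ne0\}$. Put $k=\zeta|h_x|+k_1$.

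Then $k$ is smooth, $k\ge|h_x|+k_1/2$, and $k=O(k_1)$. Consequently

$$\sup|h_x|/k<1.\tag{4}$$

Let $p^0$ be the bounded solution of

$$p^0_t+\tfrac12ap^0_{xx}=-\zeta a|h_x|\sqrt{\kappa\Gamma},\qquad p^0(T,\cdot)=0.$$

In the variable $\log x$ this is a heat equation with drift and a smooth compactly supported source. So the derivatives of $p^0$ are moderate. Also $p^0\ge0$ and $p^0(0,X_0)\le I$.

Put $p=(1+\varepsilon)(p^0+2\varepsilon\Lambda)$ and $q=p_{xx}/\Gamma$. Then

$$p_t+\tfrac12ap_{xx}\le-(1+\varepsilon)ak\sqrt{\kappa\Gamma}-\varepsilon\Lambda.\tag{5}$$

For $|r|\le(1+\varepsilon/2)\kappa$, define

$$U(t,x,r)=-\tfrac23k\sqrt{2/\Gamma}\,\big((1+\varepsilon)\kappa-r\big)^{3/2}.$$

It satisfies

$$\Gamma U_rU_{rr}=-k^2,\qquad k\sqrt{\varepsilon\kappa\Gamma}\le\Gamma U_r\le2(1+\varepsilon)k\sqrt{\kappa\Gamma}.\tag{6}$$

Write a point $z$ near the price curve as $z=(x,\psi(t,x)+u)$. On the strip $|u|\le\lambda(1+\varepsilon/2)\kappa$, define

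$$w(t,z)=\Phi(t,x,u)=v+\sqrt\lambda\,p+(h+\sqrt\lambda\,q)u+\lambda^{3/2}U(t,x,u/\lambda).$$

*Step 3: monotonicity and concavity.* Write $e=\lambda\Lambda^{1+C\beta}$. By (5) and (6),

$$w_t=\Phi_t+\tfrac12a\Gamma\Phi_u=\sqrt\lambda\big(p_t+\tfrac12ap_{xx}+\tfrac12a\Gamma U_r\big)+O(e)\le-\varepsilon\sqrt\lambda\,\Lambda+O(e).$$

In the basis $(1,\psi_x),(0,1)$, the Hessian of $w$ in $z$ is

$$\begin{pmatrix}\Phi_{xx}-\Gamma\Phi_u&\Phi_{xu}\\ \Phi_{xu}&\Phi_{uu}\end{pmatrix}=\begin{pmatrix}-\sqrt\lambda\,\Gamma U_r+O(e)&h_x+O(e/\sqrt\lambda)\\ h_x+O(e/\sqrt\lambda)&U_{rr}/\sqrt\lambda\end{pmatrix}.$$

Both $k$ and $\Gamma U_r$ are bounded below by a positive multiple of $\Lambda^{1-C\beta}$. Compare the errors in $w_t$, in the first diagonal entry and in the off-diagonal entry with $\sqrt\lambda\Lambda$, $\sqrt\lambda\Gamma U_r$ and $k$ respectively. Each ratio is $O(\sqrt\lambda\,\Lambda^{2C\beta})$, which is $O(\lambda^{1/4})$ where $\Lambda\le2/\lambda$.

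In that region the diagonal entries are therefore negative for small $\lambda$, and their product is $k^2(1+o(1))$. By (4) the Hessian is negative definite. Also $w_t<0$ there.

Let $\mathcal B(t,x)$ be the box of prices between bid and ask,

$$\mathcal B(t,x)=\varphi(t,x)+\lambda\big([-c^1,c^1]\times[-c^2,c^2]\big).$$

Let $\mathcal B^+(t,x)$ be its dilation by $1+\varepsilon/4$ about its center.

Suppose $\Lambda(t,x)\le1/\lambda$. Since $1/x$ and $\Lambda_x/\Lambda$ are moderate, moving $x$ by $O(\lambda)$ keeps it positive and changes $\Lambda$ by a factor $1+o(1)$. Taylor's formula for $\psi$ then shows that $\mathcal B^+(t,x)$ lies in the strip. Using also $p\ge2\varepsilon\Lambda$, we conclude that for small $\lambda$, everywhere on $\mathcal B^+(t,x)$,

$$w_t<0,\qquad\nabla_z^2w\text{ is negative definite},\qquad w\ge v(t,x)+\varepsilon\sqrt\lambda\,\Lambda(t,x).\tag{7}$$

*Step 4: the hedge.* Let $\rho$ be the first time at which $\Lambda(t,X_t)=1/\lambda$, capped at $T$. The writer trades at time zero, and afterwards each time $Z$ has moved by $\lambda\varepsilon\min(c^1,c^2)/8$, until $\rho$. On each path there are finitely many such dates.

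Write $\mathcal B_t$ for $\mathcal B(t,X_t)$. We maintain cash $b$ and holdings $\theta$ such that

$$b+\theta\cdot z\ge w(t,z)\qquad\text{for all }z\in\mathcal B_t.\tag{8}$$

At time zero this holds with $\theta=0$ and capital $V=\max_{\mathcal B_0}w(0,\cdot)$.

At a trading date $\tau$, let $z^*$ be the unique maximizer of $w(\tau,z)-\theta\cdot z$ over $\mathcal B_\tau$. Move to the holdings $\theta'=\nabla_zw(\tau,z^*)$. By the first order condition, $z^*$ maximizes $(\theta'-\theta)\cdot z$ over the box. So the trade costs exactly $(\theta'-\theta)\cdot z^*$, spreads included. With $b'$ the new cash, concavity gives

$$b'+\theta'\cdot z\ge w(\tau,z^*)+\theta'\cdot(z-z^*)\ge w(\tau,z)\qquad\text{for }z\in\mathcal B^+_\tau.$$

If $t$ is no later than the next trading date or $\rho$, then $\mathcal B_t\subset\mathcal B^+_s$ for every $s\in[\tau,t]$. By (7), $w(t,z)\le w(\tau,z)$ for $z\in\mathcal B_t$. Thus (8) persists.

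The liquidation value is the minimum over $\mathcal B_t$ of the left side of (8). By (7) it is at least $v+\varepsilon\sqrt\lambda\Lambda$, so the strategy is admissible. Liquidate at $\rho$. If $\rho=T$, the proceeds are at least $g(X_T)$. Otherwise they are at least $\varepsilon/\sqrt\lambda-\sup|g|$, which exceeds $\sup|g|$ for small $\lambda$.

Finally, $V=v(0,X_0)+\sqrt\lambda\,p(0,X_0)+O(\lambda)$. Hence

$$\limsup_{\lambda\searrow0}\frac{\pi_\lambda-v(0,X_0)}{\sqrt\lambda}\le(1+\varepsilon)\big(p^0(0,X_0)+2\varepsilon\Lambda(0,X_0)\big).$$

So the upper limit is not $+\infty$, and letting $\varepsilon\to0$ shows that it is at most $I$.

**Proof of the lower bound.**

*Step 1: a martingale inside the spread.* Put $\eta=(1-\varepsilon)\lambda$. Choose cutoffs $\zeta_0,\dots,\zeta_4$, each equal to one near the support of the preceding one, with $\zeta_1$ supported in $\{h_x\ne0\}$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that is zero for $r\le-1$ and one for $r\ge-1+\varepsilon$.

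For $r\in[-1,1]$ define

$$\tilde\kappa=c^2+\zeta_2c^1\psi_x,\qquad y=\sqrt{1+\varepsilon-r},$$

$$\alpha=\Big(\frac{1-\zeta_3}{\sqrt2}+\zeta_3\chi(r)\Big)^2,\qquad b=\zeta_1\operatorname{sign}(h_x)\sqrt{2\Gamma/\kappa}\;(y-\sqrt\varepsilon).$$

With $W$ a Brownian motion, consider the system

$$d\Theta=\frac{1-\alpha}a\,ds,\qquad dY=\sqrt\alpha\,dW,\qquad dr=\frac b{\sqrt\eta}\,dY+\xi\,ds,$$

started at $(0,X_0,0)$ and stopped when $\Theta=T$. The coefficients are evaluated at $(\Theta,Y,r)$. The smooth function $\xi$ is defined by requiring that

$$u:=\eta\,\tilde\kappa(\Theta,Y)\,r\quad\text{have drift}\quad-\tfrac12\Gamma(2\alpha-1).$$

By Itô's formula this means

$$\eta\tilde\kappa\,\xi=-\tfrac12\Gamma(2\alpha-1)+O(\sqrt\eta),\tag{9}$$

where the error term vanishes off the support of $\zeta_2$.

At $r=\pm1$ the diffusion coefficient of $r$ vanishes, because $b\sqrt\alpha=0$. We have $\alpha\ge\frac12$ at $r=1$ and $\alpha\le\frac12$ at $r=-1$. On the support of $\zeta_2$ these two values are $1$ and $0$. For small $\eta$, (9) shows that the drift of $r$ at each endpoint is zero or points inward. The coefficients are locally Lipschitz, so $r$ stays in $[-1,1]$.

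Off the support of $\zeta_3$ we have $d\langle Y\rangle=a\,d\Theta$, so $Y$ cannot reach zero. As a nonnegative local martingale, $Y$ converges and has finite quadratic variation. Since $ds=d\langle Y\rangle+a\,d\Theta$, the clock $\Theta$ reaches $T$ at a finite parameter.

The expected local time of $Y$ at any level is at most $2X_0$. So for each compact $\mathcal K\subset D$,

$$E\int\mathbf 1_{\mathcal K}(Y_s)\,ds\le C_{\mathcal K},\tag{10}$$

where the integral runs until $\Theta=T$, and $C_{\mathcal K}$ does not depend on $\eta$, $\varepsilon$ or the cutoffs.

The drift of $\psi(\Theta,Y)$ is $\frac12\Gamma(2\alpha-1)$. Hence $N=(Y,\psi(\Theta,Y)+u)$ is a local martingale. Let

$$\gamma=(\Theta,\ Y+\eta\zeta_2c^1r).$$

The two coordinates of $N-\varphi(\gamma)$ are $-\eta\zeta_2c^1r$ and $\eta c^2r+O(\eta^2)$. For small $\lambda$, Lemma 4.4 applies with $\rho=\infty$ and $\lambda'=(1-\varepsilon/2)\lambda$. It gives

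$$\pi_\lambda(g(X_T))\ge Eg(Y_\infty)-O(\eta).\tag{11}$$

*Step 2: the value of this martingale.* Write $\mathcal L$ for the drift of a function of $(\Theta,Y,r)$. All error terms below vanish off the support of $\zeta_4$. For a smooth function $\omega(t,x)$ supported there,

$$\mathcal L(\omega u)=-\tfrac12\omega\Gamma(2\alpha-1)+\sqrt\eta\,\omega_x\tilde\kappa b\alpha+O(\eta).\tag{12}$$

Put $\ell=\zeta_0|h_x|\sqrt{2\kappa\Gamma}$. We have $\mathcal Lv=\frac12v_{xx}(2\alpha-1)$, and $2\alpha-1=0$ off the support of $\zeta_3$. Thus (12) gives

$$\mathcal L(v+\zeta_4hu)\ge\sqrt\eta\,\ell\,(y-\sqrt\varepsilon)\,\alpha+O(\eta).\tag{13}$$

Let $\tilde U(r)=-\frac23y^3$, so that $\tilde U'=y$ and $\tilde U''=-1/(2y)$. By (9),

$$\mathcal L\Big(\eta^{3/2}\frac{\ell\kappa}\Gamma\tilde U\Big)=-\sqrt\eta\,\ell\Big(\frac{y(2\alpha-1)}2+\frac{(y-\sqrt\varepsilon)^2\alpha}{2y}\Big)+O(\eta).\tag{14}$$

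The main terms of (13) and (14) add up to

$$\sqrt\eta\,\ell\Big(\frac{y(1-\alpha)}2-\frac{\varepsilon\alpha}{2y}\Big)\ge\sqrt\eta\,\ell\Big(\frac{1-\alpha}{\sqrt2}-\frac{\sqrt\varepsilon}2\Big).$$

For the inequality, note that $y\ge\sqrt\varepsilon$ always. Moreover, on the support of $\ell$, $\alpha<1$ forces $r<-1+\varepsilon$ and hence $y>\sqrt2$.

Let $\tilde p$ be the bounded solution of $\tilde p_t+\frac12a\tilde p_{xx}=-a\ell/\sqrt2$ with $\tilde p(T,\cdot)=0$. By (12) again,

$$\mathcal L\Big(\tilde p+\zeta_4\frac{\tilde p_{xx}}\Gamma u\Big)=-\frac{(1-\alpha)\ell}{\sqrt2}+O(\sqrt\eta).\tag{15}$$

Add the functions in (13) and (14) to $\sqrt\eta$ times the function in (15). The sum is bounded and equals $v+\sqrt\eta\,\tilde p+O(\eta)$. Its drift is at least $-\frac12\sqrt{\eta\varepsilon}\,\ell-O(\eta)$, and is zero off a compact set. Taking expectations and using (10),

$$Eg(Y_\infty)\ge v(0,X_0)+\sqrt\eta\,\big(\tilde p(0,X_0)-C'\sqrt\varepsilon\big)-O(\eta),$$

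where $C'$ depends on $\zeta_0$ but not on $\varepsilon$ or $\eta$.

Combine this with (11), and let $\lambda\to0$ and then $\varepsilon\to0$. We obtain

$$\liminf_{\lambda\searrow0}\frac{\pi_\lambda-v(0,X_0)}{\sqrt\lambda}\ge\tilde p(0,X_0)=E^0\int_0^T\zeta_0\,a|h_x|\sqrt{\kappa\Gamma}\,dt.$$

As $\zeta_0$ increases to the indicator of $\{h_x\ne0\}$, the right side increases to $I$. The upper bound then shows that $I$ is finite, and the proof is complete. □

These results give a concrete meaning to the singular components in [13]. Suppose that $P$ is itself the Black–Scholes model. Every countably additive member of $\mathcal Q$ preserves the quadratic variation of $X$, and so returns the Black–Scholes price. Whenever the zero-spread limit in Theorem 5.1 is larger, every pricing measure therefore has a singular part. On regular payoffs, such a measure acts as a different model for the stocks, under which the quoted option prices are still local martingales.

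We have assumed throughout that prices are continuous and claims are bounded. From Section 4 on, we have also assumed that option prices are exact functions of time and the stocks. The rate of convergence has been obtained only for one stock, one option and smooth payoffs. The rates for several stocks, for several options and for payoffs with kinks are not settled here.

## References

[1] J. Armstrong and A. Ionescu. Gamma hedging and rough paths. *Finance and Stochastics*, 2025.

[2] M. Avellaneda, A. Levy and A. Parás. Pricing and hedging derivative securities in markets with uncertain volatilities. *Applied Mathematical Finance*, 2:73–88, 1995.

[3] P. Bank, Y. Dolinsky and A.-P. Perkkiö. The scaling limit of superreplication prices with small transaction costs in the multivariate case. *Finance and Stochastics*, 21:487–508, 2017.

[4] P. Berti, L. Pratelli and P. Rigo. Finitely additive equivalent martingale measures. *Journal of Theoretical Probability*, 26:46–57, 2013.

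[5] B. Blum. The face-lifting theorem for proportional transaction costs in multiasset models. *Statistics & Decisions*, 27:357–369, 2009.

[6] B. Bouchard and N. Touzi. Explicit solution to the multivariate super-replication problem under transaction costs. *The Annals of Applied Probability*, 10:685–708, 2000.

[7] Y. Dolinsky and H.M. Soner. Convex duality with transaction costs. *Mathematics of Operations Research*, 42:448–471, 2017.

[8] J. Goodman and D.N. Ostrov. An option to reduce transaction costs. *SIAM Journal on Financial Mathematics*, 2:512–537, 2011.

[9] P. Guasoni, M. Rásonyi and W. Schachermayer. Consistent price systems and face-lifting pricing under transaction costs. *The Annals of Applied Probability*, 18:491–520, 2008.

[10] Z. Hou and J. Obłój. Robust pricing–hedging dualities in continuous time. *Finance and Stochastics*, 22:511–567, 2018.

[11] E. Jouini and H. Kallal. Martingales and arbitrage in securities markets with transaction costs. *Journal of Economic Theory*, 66:178–197, 1995.

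[12] C. Kardaras. Finitely additive probabilities and the fundamental theorem of asset pricing. In *Contemporary Quantitative Finance*. Springer, 2010.

[13] A. King and L. Korf. Martingale pricing measures in incomplete markets via stochastic programming duality in the dual of $L^\infty$. Preprint, 2001.

[14] S. Kusuoka. Limit theorem on option replication cost with transaction costs. *The Annals of Applied Probability*, 5:198–221, 1995.

[15] S. Levental and A.V. Skorohod. On the possibility of hedging options in the presence of transaction costs. *The Annals of Applied Probability*, 7:410–443, 1997.

[16] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Third edition, Springer, 1999.

[17] H.M. Soner, S.E. Shreve and J. Cvitanić. There is no nontrivial hedging portfolio for option pricing with transaction costs. *The Annals of Applied Probability*, 5:327–355, 1995.

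[18] D.M. Stolyarov and P.B. Zatitskiy. Theory of locally concave functions and its applications to sharp estimates of integral functionals. *Advances in Mathematics*, 291:228–273, 2016.

[19] D.W. Stroock and S.R.S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.

[20] A.E. Whalley and P. Wilmott. An asymptotic analysis of an optimal hedging model for option pricing with transaction costs. *Mathematical Finance*, 7:307–324, 1997.
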